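# Optimal averaging estimation for normal mixtures of growing order on the circle

Claude

*Autonomous unpublished manuscript*

**Abstract:** Finite normal mixtures are singular models, so the usual derivation of information criteria does not apply to them. We study global maximum likelihood fits of wrapped normal mixtures on the circle, with a common unknown variance and at most $n^\gamma$ components. The true density is bounded away from zero and has smoothness $\beta$, where $1/(2\beta+1)<\gamma<1/2$. At the relevant orders, the fit with $k$ components is close to a linear projection estimator of dimension about $2k$, with an error governed by a narrow band of frequencies. Consequently, AIC and a slightly over-penalized density model averaging (DMA) criterion attain the minimax Kullback–Leibler rate $n^{-2\beta/(2\beta+1)}$, adaptively and with no logarithmic factor. When the trigonometric approximation error of the density follows a power law, we find the exact losses. AIC is then asymptotically efficient among orders, BIC loses a power of $\log n$, and DMA is asymptotically optimal among all weights and beats the best single fit by an explicit factor. With a cap on the weights, DMA attains Pinsker's minimax constant over Sobolev-type classes subject to a sup-norm smoothness condition. No rule that selects one of the fits does so.

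**Key words and phrases:** Akaike information criterion, Asymptotic optimality, Density averaging, Finite mixture model, Pinsker constant.

## 1. Introduction

A density can be estimated within a parametric family, at the risk of bias, or by a nonparametric smoother, at the cost of variance. Finite normal mixtures lie between the two. They are fitted by maximum likelihood, and they approximate any density as the number of components grows. That number is usually chosen by AIC or BIC.

Lin, Liao, Lu, You and Zou (preprint) proposed averaging fitted densities instead of selecting one. Their density model averaging (DMA) criterion adds a weighted penalty to the negative log-likelihood of the average, and their simulations favour it over a selected mixture. Their Remark 1 notes that the candidates may be mixtures of different orders, and leaves that case open. Their theorems require well-conditioned information matrices and an approximation error larger than $n^{-1/2}$, which excludes mixtures of the optimal order for a smooth density. This raises three questions. Is the parameter count the right penalty for such mixtures? Is DMA asymptotically optimal for them? Does it improve on the best single mixture?

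Existing mixture theory does not answer these questions. At fixed order, the likelihood ratio has a nonstandard limit or diverges (Hartigan, 1985), and work on criteria has concentrated on recovering a true order (Keribin, 2000; Drton and Plummer, 2017). For growing order, rates on the real line were obtained by Genovese and Wasserman (2000), Ghosal and van der Vaart (2001), Kruijer et al. (2010) and Maugis-Rabusseau and Michel (2013). The last two reach the Hölder minimax rate up to logarithmic factors. Sharper results concern a known variance (Polyanskiy and Wu, 2020; Doss et al., 2023; Chen and Wu, 2026; Han et al., 2026). To compare selection with averaging, we need the exact leading constant of the loss when the variance is estimated and tends to zero. We know of no earlier result of this kind.

For nested linear models, the corresponding theory is well developed. AIC is efficient (Shibata, 1981), Mallows averaging is asymptotically optimal (Hansen, 2007), and averaging gains a constant factor when the coefficients decay polynomially (Peng and Yang, 2022). Tapered series estimators and aggregated kernel estimators attain exact minimax constants (Pinsker, 1980; Efroimovich and Pinsker, 1982; Rigollet and Tsybakov, 2007).

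We show that normal mixtures with a common variance inherit this theory. By quadrature, $k$ components can reproduce the relevant trigonometric polynomials of degree slightly below $k$. Conversely, a rank argument forces a well-fitting mixture to have so large a variance that it has almost no content at frequencies slightly above $k$. Near the truth, the nonconvex model therefore lies essentially between two linear spaces, each of dimension $2k\{1+o(1)\}$.

The ingredients have precedents. Moment matching and correction for the smoothing kernel appear in Ghosal and van der Vaart (2001) and Kruijer et al. (2010). Ma et al. (2024) used the rank of trigonometric moment matrices to bound approximation errors from below. What is new here is that the two arguments meet at the same frequency, and so determine the maximum likelihood estimator.

We work on the circle, which removes tail and boundary effects. Section 2 defines the estimators and Section 3 states the results. Section 4 gives an example and Section 5 concludes. The proofs are in the Supplementary Material.

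## 2. The framework of mixture averaging

Let $X_1,\dots,X_n$ be independent with density $g$ on $\mathbb R/2\pi\mathbb Z$. Densities, integrals and the norms $\|\cdot\|_q$ refer to Lebesgue measure normalized to mass one. The wrapped normal density is
$$\phi_\sigma(x)=\frac{\sqrt{2\pi}}{\sigma}\sum_{l\in\mathbb Z}e^{-(x+2\pi l)^2/(2\sigma^2)}=\sum_{j\in\mathbb Z}e^{-\sigma^2j^2/2}e^{ijx},\qquad \phi_\infty=1 .$$
The $k$th candidate model consists of the densities $\phi_\sigma*G$, where $0<\sigma\le\infty$ and $G$ is a probability measure with at most $k$ atoms. It has $2k$ free parameters. Let $\hat f_k$ be any measurable global maximizer of its likelihood, for $1\le k\le M=\lfloor n^\gamma\rfloor$.

The orders $\hat k_A$ and $\hat k_B$ chosen by AIC and BIC minimize, respectively,
$$-\sum_{i=1}^n\log\hat f_k(X_i)+2k\qquad\text{and}\qquad-\sum_{i=1}^n\log\hat f_k(X_i)+k\log n .$$

Let $\mathcal W$ be the simplex in $\mathbb R^M$. Put $f_w=\sum_kw_k\hat f_k$, $\mathrm{KL}(g,f)=\int g\log(g/f)$ and $\mathrm{KL}(w)=\mathrm{KL}(g,f_w)$. The DMA weight $\hat w$ minimizes
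$$-\sum_{i=1}^n\log f_w(X_i)+(1+\tau_n)\sum_{k=1}^M2k\,w_k\quad\text{over}\quad\{w\in\mathcal W:\ \max_k kw_k\le\Lambda_n\}.\tag{2.1}$$
Throughout, $\tau_n\to0$, $\tau_n(\log n)^{1/4}\to\infty$ and $\Lambda_n\to\infty$. The choice $\Lambda_n=\infty$, which gives the whole simplex, is allowed except in Theorem 4.

**Remark 1.** Criterion (2.1) follows Lin et al., with the parameter count in place of Takeuchi's trace. It adds a vanishing over-penalization, a device used for selection by Saumard and Navarro (2021). Lin et al. also multiply the $k$th penalty by $n^{-1}\sum_i\hat f_k(X_i)/f_w(X_i)$. Our results hold with or without this factor; see Section S3.

We compare the fits with linear estimators. Let $\langle u,v\rangle=\int uv/g$, with norm $\|\cdot\|$. Let $T_m$ be the real trigonometric polynomials of degree at most $m$, and let $\Pi_m$ be the projection onto $T_m$ for this inner product. Set
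$$b(m)=\|g-\Pi_mg\|^2,\qquad \theta_j^2=b(j-1)-b(j).$$
Define $Y_m\in T_m$ by
$$\langle Y_m,p\rangle=\frac1n\sum_{i=1}^n\frac{p(X_i)}{g(X_i)}\qquad\text{for all }p\in T_m .$$
This is an ideal projection estimator, with mean $\Pi_mg$. We write $c_j(u)$ for ordinary Fourier coefficients and $S_m$ for the Fourier partial sum.

## 3. Asymptotic properties

Fix $\beta>1/2$ and $A>1$, put $\alpha=2\beta+1$, and assume throughout that $1/\alpha<\gamma<1/2$. The estimators do not use $\beta$ or $A$.

### 3.1 Linear behaviour of the fitted mixtures

**Condition (C.1).** We have $A^{-1}\le g\le A$ and, for every $m\ge1$,
$$b(m)\le Am^{-2\beta},\qquad\min_{p\in T_m}\|g-p\|_\infty\le Am^{-\beta}\log(em).$$

Let $\mathcal H$ be the class of such densities. By Jackson's theorem, any Hölder ball of order $\beta$ whose members are uniformly bounded below lies in $\mathcal H$ for some $A$. Nothing is assumed about identifiability, separation of components or information matrices.

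Put $\ell=\lceil\log n\rceil$, $\delta=\ell^{-1/2}$, $K=n^{1/\alpha}$ and $k_0=\lceil K/\ell^3\rceil$. Let
$$k^-=\lfloor(1-\delta)k\rfloor,\qquad k^+=\lceil(1+3\delta)k\rceil,\qquad s_k=b(k^-)-b(k^+),$$
and let $L(f)=-(2/n)\sum_i\log\{f(X_i)/g(X_i)\}$.

**Theorem 1.** *Under Condition (C.1), for large $n$, the following hold with probability at least $1-n^{-20}$, simultaneously for $k_0\le k\le M$:*
$$\|\hat f_k-Y_k\|^2\le C(s_k+\delta k/n),\tag{3.1}$$
$$b(k^+)-C\delta k/n\le L(\hat f_k)+2k/n\le b(k^-)+C\delta k/n,\tag{3.2}$$
$$\|\hat f_k-\Pi_{k^+}\hat f_k\|^2\le C(k/n)^{1+\delta}.\tag{3.3}$$
*The constant $C$ and the required size of $n$ depend only on $\beta,A,\gamma$.*

The squared error of $Y_k$ is about $b(k)+2k/n$. The bound (3.1) is of smaller order unless the bias is concentrated in the narrow band $(k^-,k^+]$.

**Remark 2.** If $g$ is itself a finite wrapped normal mixture, (C.1) holds for every $\beta$ with a suitable $A$. By (3.2), twice the log-likelihood ratio is then $2k\{1+o_p(1)\}$, uniformly over $n^a\le k\le M$, for any fixed $a\in(0,\gamma)$. The nominal degrees of freedom are thus correct to first order at these orders.

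**Theorem 2.** *For large $n$,*
$$\sup_{g\in\mathcal H}E\,\mathrm{KL}(g,\hat f_{\hat k_A})+\sup_{g\in\mathcal H}E\,\mathrm{KL}(\hat w)\le Cn^{-2\beta/(2\beta+1)}.$$

The lower bound in Theorem 4 shows that this is the minimax rate over $\mathcal H$.

### 3.2 Asymptotic optimality

**Condition (C.2).** $m^{2\beta}b(m)\to B\in(0,\infty)$.

This condition says that $g$ has exact smoothness $\beta$. Section 4 verifies it for a family of random Fourier series.

**Theorem 3.** *Under Conditions (C.1) and (C.2), let $k_n=(\beta Bn)^{1/\alpha}$. The following hold almost surely, and also with each loss replaced by its expectation:*
$$\mathrm{KL}(g,\hat f_{\hat k_A})\sim\min_{k\le M}\mathrm{KL}(g,\hat f_k)\sim\frac{\alpha}{2\beta}\,\frac{k_n}{n},\tag{3.4}$$
$$\mathrm{KL}(g,\hat f_{\hat k_B})\sim\frac{(\log n)^{2\beta/\alpha}}{2\beta}\,\frac{k_n}{n},\tag{3.5}$$
$$\mathrm{KL}(\hat w)\sim\inf_{w\in\mathcal W}\mathrm{KL}(w)\sim\frac{\pi/\alpha}{\sin(\pi/\alpha)}\,\frac{k_n}{n}.\tag{3.6}$$

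Relation (3.6) is asymptotic optimality in the sense of Lin et al. Combining it with (3.4) gives
$$\frac{\mathrm{KL}(\hat w)}{\min_{k\le M}\mathrm{KL}(g,\hat f_k)}\longrightarrow\frac{2\beta\pi}{\alpha^2\sin(\pi/\alpha)}<1 .\tag{3.7}$$
Feasible averaging therefore beats even the order chosen with knowledge of $g$.

### 3.3 Extension to exact minimax estimation

For $0<Q\le A$, let
$$\mathcal S=\Big\{g\in\mathcal H:\sum_{j\ge1}j^{2\beta}\theta_j^2\le Q\Big\},\qquad J=\Big\{\frac{nQ(\beta+1)\alpha}{2\beta}\Big\}^{1/\alpha}.$$
The sum defining $\mathcal S$ is within a factor $A$ of the squared Sobolev seminorm $\sum_j|j|^{2\beta}|c_j(g)|^2$. Note that $\mathcal S$ retains the sup-norm requirement in (C.1).

**Theorem 4.** *Suppose also that $\Lambda_n=o(\sqrt{\log n})$. With the infimum taken over all density estimators,*
$$\sup_{g\in\mathcal S}E\,\mathrm{KL}(\hat w)\sim\inf_{\tilde f}\sup_{g\in\mathcal S}E\,\mathrm{KL}(g,\tilde f)\sim\frac{\beta}{\beta+1}\,\frac Jn .$$
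*In contrast,*
$$\liminf_{n\to\infty}\frac nJ\sup_{g\in\mathcal S}E\min_{k\le M}\mathrm{KL}(g,\hat f_k)\ge\int_0^1\min(1,t^{-\beta}-1)\,dt>\frac{\beta}{\beta+1}.$$

Thus no density estimator improves asymptotically on the worst-case risk of the averaged mixtures over $\mathcal S$, and every rule selecting one of the fits falls short of it.

## 4. An example

Let
$$g(x)=1+\kappa\sum_{j\ge1}j^{-\beta-1/2}\cos(jx+\vartheta_j),$$
where $0<\kappa\sum_jj^{-\beta-1/2}<1$ and the phases are independent and uniform. Almost every such $g$ satisfies (C.1) for some $A$, and (C.2) with $B=(\kappa^2/4\beta)\int1/g$.

To verify this, put $h_m=g-S_mg$. Then $m^{2\beta}\int h_m^2\to\kappa^2/(4\beta)$. The Salem–Zygmund bound on dyadic blocks gives $\|h_{2^t}\|_\infty=O(2^{-t\beta}\sqrt t)$ almost surely, so (C.1) holds.

For fixed $s\ge1$ and $m>s$,
$$c_s(h_m^2)=\frac{\kappa^2}{2}\sum_{j>m}\{j(j+s)\}^{-\beta-1/2}e^{i(\vartheta_{j+s}-\vartheta_j)}.$$
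The terms are independent and centred, so the sum is $o(m^{-2\beta})$ almost surely by Hoeffding's inequality. Since $1/g$ is continuous, $m^{2\beta}\|h_m\|^2\to B$.

Finally, $b(m)=\|h_m\|^2-\|\Pi_mh_m\|^2$, and for any $v\in T_s$,
$$\|\Pi_mh_m\|\le C\|S_m(h_m/g)\|_2\le C\|h_m-h_{m+s}\|_2+C\|1/g-v\|_\infty\|h_m\|_2 .$$
With $s=\lfloor\sqrt m\rfloor$ and the best $v$, this is $o(m^{-\beta})$, which proves (C.2).

For these densities the limit (3.7) is $0.806$ when $\beta=1$ and $0.855$ when $\beta=2$. The ratio of the DMA loss to the BIC loss tends to zero.

## 5. Conclusion

For smooth positive densities on the circle, normal mixtures with a common variance behave to first order like nested linear models. Under the stated conditions this justifies AIC, establishes the optimality of mixture averaging, and quantifies its gain over selection.

The results concern global maximizers of the likelihood, and some relative error bounds decay only as powers of $1/\log n$. We have not treated the real line, unequal variances, higher dimensions or the estimated Takeuchi trace. We also do not know whether the over-penalization in (2.1), or the cap in Theorem 4, can be removed.

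## Supplementary Material

### S1. Preliminaries

Throughout, $n$ is large. The constants $C,c>0$ depend only on $\beta,A,\gamma$ and may change between occurrences. A subscript indicates further dependence. We write $x\preceq y$ for $x\le\ell^Cy$. Put
$$N=M\ell^2,\qquad m_0=\lfloor K/\ell^5\rfloor,\qquad\rho=K/n,\qquad\varepsilon_m=\sqrt{m/n}.$$
Then $m^{-\beta}\preceq\varepsilon_m$ for $m\ge m_0$. Also $\varepsilon_k^\delta\le e^{-c\sqrt\ell}$ for $k\le M$, which is smaller than any fixed negative power of $\ell$.

Let $P_n$ and $P$ denote the empirical and true distributions. Put $\nu(u)=(P_n-P)(u/g)$ and $\xi_m=Y_m-\Pi_mg$, so that $\nu(p)=\langle\xi_m,p\rangle$ on $T_m$.

We use classical facts on trigonometric polynomials (Zygmund, 2002). For $p\in T_m$ and $m\ge1$, we have $\|p\|_\infty\le C\sqrt m\|p\|$ and $\|p'\|_q\le m\|p\|_q$. Fix $\beta'\in(1/2,\min(\beta,1))$. By the theorems of Bernstein and Jackson, $g$ and $1/g$ are Hölder of order $\beta'$, and $1/g$ is uniformly within $Cs^{-\beta'}$ of $T_s$. Applying Cauchy–Schwarz on dyadic blocks gives $\sum_j|c_j(1/g)|\le C$ and $\sum_{|j|>m}|c_j(g)|\le Cm^{1/2-\beta}$.

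**Lemma 1.** $\|g-S_mg\|_\infty+\|g-\Pi_mg\|_\infty\le Cm^{-\beta}\log^2(em)$.

*Proof.* By (C.1), it suffices that both projections have norm at most $C\log(em)$ on $L^\infty$. For $S_m$ this is classical. If $p=\Pi_mu$, then $S_m(p/g)=S_m(u/g)$. Approximating $1/g$ in $T_s$ gives $\|(I-S_{m+s})(p/g)\|_2\le Cs^{-\beta'}\|p\|_2$. Summing over dyadic $s$ yields $\sum_{|j|>m}|c_j(p/g)|\le C\|p\|_2\le C\|u\|_\infty$. Hence $\|p\|_\infty\le C\log(em)\|u\|_\infty$. ∎

**Lemma 2.** *There is an event $\Omega_n$ of probability at least $1-n^{-20}$ on which, for $m_0\le m\le N$,*
$$\|\xi_m\|^2=\{1+O(n^{-c})\}\frac{2m}n,\qquad\|\xi_m\|_\infty\preceq\varepsilon_m,\qquad|\nu(g-\Pi_mg)|\le n^{-c}\rho,\tag{S.1}$$
*and, for all $|j|\le2n$ and all arcs $I$,*
$$|(P_n-P)(e^{ijx}/g^2)|+|(P_n-P)(I)|\le C\sqrt{\ell/n}.\tag{S.2}$$

*Proof.* Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality give (S.2). Hoeffding's inequality and Lemma 1 give $|\nu(g-\Pi_mg)|\preceq K^{-\beta}n^{-1/2}=K^{-1/2}\rho$.

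The reproducing kernel of $T_m$ is bounded by $Cm$. So $\xi_m(x)$ is an average of centred variables whose size and variance are at most $Cm$. Bernstein's probability inequality on a grid of $Cm$ points bounds $\|\xi_m\|_\infty$.

Finally, $W=\|\xi_m\|$ is the supremum of $P_n-P$ over functions with variance at most one and size at most $H=C\sqrt m$. Talagrand's inequality (Klein and Rio, 2005) states that
$$|W-EW|\le C\big\{\sqrt{t(1+H\,EW)/n}+Ht/n\big\}$$
with probability at least $1-2e^{-t}$. Here $nEW^2=2m+1-\|\Pi_mg\|^2\in[2m,2m+1]$, so $H\,EW\le C$. It follows that $\mathrm{Var}(W)\le C/n$, and that $W=\sqrt{2m/n}+O(\sqrt{\ell/n})$ with the required probability. ∎

Call $u$ *$m$-limited* if $\sum_{|j|>m}|c_j(u)|\le n^{-3}$. If $k\le M$ and $\sigma\ge1/(k\ell)$, the convolution of $\phi_\sigma$ with any measure of total variation at most $C$ is $k\ell^2$-limited. For $m$-limited $u$ and $m_0\le m\le N$, replacing $u$ by $S_mu$ gives, on $\Omega_n$,
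$$\nu(u)=\langle\xi_m,u\rangle+O(n^{-3}),\qquad\nu(u-g)=\langle\xi_m,u-g\rangle+O(n^{-c}\rho).\tag{S.3}$$

**Lemma 3.** *The fits exist almost surely. On $\Omega_n$, each $\hat f_k$ is $k\ell^2$-limited. Moreover, $E\{1_{\Omega_n^c}\sup_w\mathrm{KL}(w)\}\le Cn^{-2}$.*

*Proof.* Let $f=\phi_\sigma*G$ with $\sigma\le1$, and let $d(x)$ be the distance from $x$ to the atoms of $G$. Then
$$P_n\log f\le\log(C/\sigma)-P_nd^2/(2\sigma^2).\tag{S.4}$$
The uniform density belongs to every model, so only $f$ with $P_n\log f\ge0$ need be considered.

By (S.2), at least half the observations have $d\ge c/k$ on $\Omega_n$. The right side of (S.4) is then negative for $\sigma<1/(k\ell)$. This gives the second assertion.

In general, let $\Delta>0$ be the length of the shortest arc containing twelve observations. Some atom is nearest to at least twelve observations, so $P_nd^2\ge\Delta^2/(4n)$. By (S.4), $\sigma^{-1}\le Cn\Delta^{-2}$, and a maximizer exists by compactness.

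Since $\mathrm{KL}(g,f)\le C(1+\sigma^{-2})$, convexity gives $\sup_w\mathrm{KL}(w)\le Cn^2\Delta^{-4}$. Also $\Pr(\Delta\le t)\le n^{12}(Ct)^{11}$. Hence $E\sup_w\mathrm{KL}(w)^2\le Cn^{16}$, and Cauchy–Schwarz completes the proof. ∎

From now on we work on $\Omega_n$. Lemma 3 transfers the resulting bounds to expectations, and the Borel–Cantelli lemma gives almost sure statements. Error terms are uniform in $g\in\mathcal H$ unless a further assumption on $g$ is invoked.

Define $Z(f)=\|f-g\|^2-2\nu(f-g)$. Completing the square shows that, for $h\in T_m$,
$$Z(h)=Z(Y_m)+\|h-Y_m\|^2,\qquad Z(Y_m)=b(m)-\|\xi_m\|^2+2\nu(g-\Pi_mg).\tag{S.5}$$

**Lemma 4.** *Let $f$ be an $N$-limited density for which at least one of $\|f-g\|^2$, $\mathrm{KL}(g,f)$ and $L(f)$ is at most $N/n$. Then $\|f-g\|_\infty\le n^{-c}$, and*
$$2\,\mathrm{KL}(g,f)=\{1+O(n^{-c})\}\|f-g\|^2,\qquad L(f)=Z(f)+O(n^{-c})(\|f-g\|^2+\rho).$$

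*Proof.* Let $u=t(f-g)$ with $0<t\le1$, and suppose $\|u\|^2\le\ell N/n$. Write $u=p+r$, where $p=t(S_Nf-\Pi_Ng)$. By Lemma 1 and $\gamma>1/\alpha$, we have $\|r\|_\infty^2\le n^{-c}\rho$. Thus $\|u\|_\infty\preceq N/\sqrt n$, so $\|u\|_\infty\le n^{-c}$.

By (S.2),
$$|(P_n-P)(p^2/g^2)|\le C\sqrt{\ell/n}\,\Big(\sum_j|c_j(p)|\Big)^2\le n^{-c}\|p\|^2 .$$
Therefore
$$P_n(u/g)^2=\|u\|^2+O(n^{-c})(\|u\|^2+\rho).\tag{S.6}$$
Since $\int u=0$, Taylor expansion of $\log(1+u/g)$ proves both formulas for $g+u$.

If $\|f-g\|^2>\ell N/n$, choose $t$ so that $\|u\|^2=\ell N/n$. The formulas and (S.3) show that $\mathrm{KL}(g,g+u)$ and $L(g+u)$ exceed $N/n$. Both functionals are convex and vanish at $g$, so they exceed $N/n$ at $f$ too. This contradicts the hypothesis, and we may take $t=1$. ∎

### S2. Proof of Theorem 1

**Lemma 5.**

(a) *If $f=\phi_\sigma*G$ with $G$ a probability measure, then $\sum_{|j|\ge m}|c_j(f)|^2\le2e^{-\sigma^2m^2}\|f\|_2^2$.*

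(b) *For any positive density $q$, there is a probability measure $G$ with at most $k$ atoms such that $c_j(G)=c_j(q)$ for $|j|<k$.*

(c) *If $G$ has at most $k<m$ atoms, then $\sum_{|j|<m}|c_j(G)-c_j(g)|^2\ge A^{-2}(1-k/m)$.*

*Proof.* (a) The Gaussian formula gives $|f(x+iy)|\le e^{y^2/(2\sigma^2)}f(x)$. By Parseval's identity, $\sum_j|c_j(f)|^2e^{-2jy}\le e^{y^2/\sigma^2}\|f\|_2^2$. Take $y=\pm m\sigma^2$.

(b) This is Szegő quadrature (Jones et al., 1989). In $L^2(q)$, multiplication by $z=e^{ix}$ is isometric on the span of $1,\dots,z^{k-2}$. Extend it to a unitary operator on the span of $1,\dots,z^{k-1}$. Its spectral measure at the vector $1$ is the required $G$.

(c) The $m\times m$ Toeplitz matrix of $G$ has rank at most $k$, while that of $g$ has all eigenvalues at least $1/A$. Their difference has at least $m-k$ eigenvalues of modulus at least $1/A$. Its squared Frobenius norm is at most $m$ times the stated sum. ∎

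Fix $k_0\le k\le M$ and write $\varepsilon=\varepsilon_k$.

*Step 1: deconvolution.* Let $D_\sigma$ multiply the $j$th Fourier coefficient by $e^{\sigma^2j^2/2}$. Let $q\in\{2,\infty\}$, $k/2\le m\le2k$ and $p\in T_m$. We claim that
$$\|p-g\|_q\preceq\varepsilon\ \text{ and }\ \sigma^2m^2\le(1-\delta)\log(n/k)\quad\Longrightarrow\quad\|D_\sigma p-g\|_q\le C/\ell.\tag{S.7}$$

Since $D_\sigma=\exp(-\sigma^2\partial_x^2/2)$, its $L^q$ norm on $T_m$ is at most $e^{\sigma^2m^2/2}$, and that of $D_\sigma-I$ is at most $e^{\sigma^2m^2/2}-1$. Let $p_0=\Pi_{\lfloor m/\ell\rfloor}g$, so that $\|p_0-g\|_\infty\preceq\varepsilon$. Then
$$\|D_\sigma(p-p_0)\|_q\preceq\varepsilon^{-(1-\delta)}\varepsilon=\varepsilon^\delta,\qquad\|D_\sigma p_0-p_0\|_q\le C/\ell .$$
This proves (S.7).

*Step 2: the model nearly contains $Y_{k^-}$.* Choose $\sigma$ with $\sigma^2k^2=(1+\delta)\log(n/k)$. Then $\sigma^2(k^-)^2\le(1-\delta)\log(n/k)$.

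We have $\int Y_m=1-b(m)-\nu(g-\Pi_mg)$. So $p=Y_{k^-}/\int Y_{k^-}$ satisfies $\|p-Y_{k^-}\|\preceq\varepsilon^2$. Also $\|p-g\|_\infty\preceq\varepsilon$, by Lemma 1 and (S.1). By (S.7), $D_\sigma p$ is a positive density.

Apply Lemma 5(b) to this density, and let $f^\circ=\phi_\sigma*G$. Then $f^\circ$ lies in the $k$th model and $S_{k-1}f^\circ=p$. Lemma 5(a) gives
$$\|f^\circ-p\|_2^2\le2\varepsilon^{2+2\delta}\big(\|p\|_2^2+\|f^\circ-p\|_2^2\big).$$
Hence $\|f^\circ-Y_{k^-}\|\le C\varepsilon^{1+\delta}$.

As $f^\circ$ is $k\ell^2$-limited, (S.3) gives $|Z(f^\circ)-Z(Y_{k^-})|\preceq\varepsilon^{2+\delta}$. Since $\|f^\circ-g\|^2\le C\{b(k^-)+k/n\}\le N/n$, Lemma 4 applies and
$$L(\hat f_k)\le L(f^\circ)\le Z(Y_{k^-})+\delta\varepsilon^2.\tag{S.8}$$
By (S.5), the right side is at most $b(k^-)$. So Lemma 4 also applies to $\hat f_k$. With (S.3), it gives $\|\hat f_k-g\|^2\preceq\varepsilon\|\hat f_k-g\|+\varepsilon^2$. Thus $\|\hat f_k-g\|\preceq\varepsilon$.

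*Step 3: the fit nearly lies in $T_{k^+}$.* Write $\hat f_k=\phi_{\hat\sigma}*\hat G$ and let $m=\lceil(1+\delta)k\rceil$. Suppose that $\hat\sigma^2m^2\le(1-\delta)\log(n/k)$. Applying (S.7) with $q=2$ and $p=S_m\hat f_k$ gives
$$\sum_{|j|\le m}|c_j(\hat G)-c_j(g)|^2\le C/\ell^2 .$$
By Lemma 5(c) the sum is at least $c\delta$, a contradiction.

Hence $\hat\sigma^2m^2>(1-\delta)\log(n/k)$. Since $(k^+/m)^2=1+4\delta+o(\delta)$,
$$\hat\sigma^2(k^+)^2\ge(1+\delta)\log(n/k).\tag{S.9}$$
Lemma 5(a) now gives (3.3).

*Step 4: comparison.* Let $h=\Pi_{k^+}\hat f_k$. By (3.3), (S.3), Lemma 4 and (S.5),
$$L(\hat f_k)=Z(Y_{k^+})+\|h-Y_{k^+}\|^2+O(\delta\varepsilon^2).$$
For $k^-\le m\le k^+$, we have $Z(Y_m)=b(m)-2k/n+O(\delta\varepsilon^2)$. Together with (S.8), this gives (3.2) and
$$\|h-Y_{k^+}\|^2\le s_k+C\delta\varepsilon^2 .$$
The same bound holds for $\|Y_k-Y_{k^+}\|^2=Z(Y_k)-Z(Y_{k^+})$. The triangle inequality gives (3.1). ∎

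### S3. Upper bounds and proof of Theorem 2

**Lemma 6.** *Fix $a>0$ and let $m=\lceil aK\rceil$. Uniformly in $k\le m/2$,*
$$\|\hat f_k-\Pi_m\hat f_k\|^2=o(\rho),\qquad\nu(\hat f_k-g)=\langle\xi_m,\hat f_k-g\rangle+o(\rho).$$

*Proof.* Let $u=\hat f_k-\Pi_m\hat f_k$. If $k<k_0$, then $\hat f_k$ is $m$-limited and $\|u\|\le Cn^{-3}$. Otherwise, (3.3) gives $\|u\|^2\le C_a\rho^{1+\delta}$. In both cases $u$ is $m\ell^2$-limited, so $\nu(u)=o(\rho)$ by (S.3). The error in the second assertion equals $\nu(u)-\nu(g-\Pi_mg)$. ∎

A *taper* is a nonincreasing Lipschitz function $\lambda:[0,\infty)\to[0,1]$ that equals one near zero and vanishes for large arguments. Define
$$R_\lambda=\sum_{j\ge1}\Big[\{1-\lambda(j/K)\}^2\theta_j^2+\frac2n\lambda(j/K)^2\Big],\qquad\Gamma_a(w)=\sum_{k>aK/2}w_k\sqrt{ks_k/n}.$$
Condition (C.1) gives $R_\lambda\le C_\lambda\rho$. It also gives $\Gamma_a(w)\le C_a\rho$, because $s_k\le Ck^{-2\beta}$.

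Each $j>aK/3$ lies in $(k^-,k^+]$ for at most $C\delta j$ values of $k$. Therefore
$$\sum_{k>aK/2}s_k\le C\delta\sum_{j>aK/3}j\theta_j^2\le C_a\delta K\rho.\tag{S.10}$$

**Lemma 7.** *We have $\mathrm{KL}(\hat w)\le C\rho$. If $\Gamma_a(\hat w)=o(\rho)$ for each fixed $a>0$, then $2\,\mathrm{KL}(\hat w)\le R_\lambda+o(\rho)$ for each fixed taper $\lambda$.*

*Proof.* For $k\ge k_0$, put $r_k=\hat f_k-Y_k$. Split $r_k$ into $\Pi_{k^+}r_k$ and its remainder. Theorem 1 and (S.3) give
$$|\nu(r_k)|+\varepsilon_k\|r_k\|\le C\sqrt\delta\,k/n+C\sqrt{ks_k/n}.\tag{S.11}$$
For $k_0\le k\le l\le M$, (S.1) gives
$$\nu(Y_k-g)=\|\xi_k\|^2+o(\rho),\qquad\langle Y_k-g,Y_l-g\rangle=\|\xi_k\|^2+b(l)+o(\rho).\tag{S.12}$$

Let $w_k^*=\lambda(k/K)-\lambda((k+1)/K)$. These weights are at most $C_\lambda/K$ and are supported on orders comparable to $K$, so they are feasible in (2.1). By (S.10), (S.11) and Cauchy–Schwarz,
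$$\sum_kw_k^*\|r_k\|=o(\sqrt\rho),\qquad\sum_kw_k^*|\nu(r_k)|=o(\rho).$$
Also,
$$R_\lambda=\sum_{k,l}w_k^*w_l^*\{b(k\vee l)+2(k\wedge l)/n\}.$$
Write $\mathrm{pen}(w)=4(1+\tau_n)n^{-1}\sum_kkw_k$. The definition of $\hat w$, Lemma 4 and (S.12) now give
$$L(f_{\hat w})+\mathrm{pen}(\hat w)\le L(f_{w^*})+\mathrm{pen}(w^*)=R_\lambda+o(\rho).\tag{S.13}$$
In particular, Lemma 4 applies to $f_{\hat w}$.

Let $m=\lceil aK\rceil$ and consider $\nu(\hat f_k-g)-\langle\xi_m,\hat f_k-g\rangle$. For $k\le m/2$, it is $o(\rho)$ by Lemma 6. For $k>m/2$, we have $\langle\xi_m,Y_k-g\rangle=\|\xi_{k\wedge m}\|^2+o(\rho)$ and $\|\xi_m\|\le C\varepsilon_k$. So (S.11) and (S.12) bound it above by
$$(1+C\sqrt\delta)\,2k/n+C\sqrt{ks_k/n}+o(\rho).$$
Since $\tau_n/\sqrt\delta\to\infty$, averaging gives, for every $w$,
$$2\nu(f_w-g)\le2\|\xi_m\|\,\|f_w-g\|+\mathrm{pen}(w)+C\Gamma_a(w)+o(\rho).$$
Combining this with (S.13) and Lemma 4,
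$$\{1-o(1)\}\|f_{\hat w}-g\|^2\le R_\lambda+C\sqrt{a\rho}\,\|f_{\hat w}-g\|+C\Gamma_a(\hat w)+o(\rho).$$
Taking $a=1$ and one fixed taper proves the first assertion. For the second, let $n\to\infty$ and then $a\to0$. ∎

*The factor in Remark 1.* The modified penalty is nonnegative. Whenever Lemma 4 applies to $f_w$,
$$P_n(\hat f_k/f_w)=\{1+O(n^{-c})\}\{1+\nu(\hat f_k)\}=1+O(n^{-c}),$$
because $|\nu(\hat f_k)|\le A\|\xi_N\|_\infty+Cn^{-3}$. This applies first to $w^*$ and then, by the comparison (S.13), to the minimizer. The proof is otherwise unchanged.

*Proof of Theorem 2.* Lemma 7 covers DMA. AIC minimizes $L(\hat f_k)+4k/n$. By (3.2), this is at most $C\rho$ at $k=\lceil K\rceil$, and at least $k/n$ for all $k\ge k_0$. Hence $\hat k_A\le C_1K$ for a constant $C_1$, and $L(\hat f_{\hat k_A})\le C\rho$.

Lemma 4 and Lemma 6, with $a=2C_1$, give
$$\|\hat f_{\hat k_A}-g\|^2\le C\rho+C\sqrt\rho\,\|\hat f_{\hat k_A}-g\| .$$
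The loss is thus at most $C\rho$ on $\Omega_n$, and Lemma 3 completes the proof. ∎

### S4. A lower bound for all weights

For $k$ much larger than $K$, the bound (3.1) can exceed the optimal loss. We must show that such fits carry no useful error at low frequencies.

**Lemma 8.** *Fix $a>0$ and let $m=\lceil K/a\rceil$. Then $\|\Pi_m\hat f_k-Y_m\|^2=o(\rho)$, uniformly over $K\ell^{1/4}\le k\le M$.*

*Proof.* Write $f=\hat f_k=\phi_\sigma*G$, $\varepsilon=\varepsilon_k$ and $e_j(x)=e^{ijx}$. Extend all linear and bilinear forms complex-linearly.

Here $k^{-2\beta}=o(\varepsilon^2)$, so (3.1) gives $\|f-Y_k\|=o(\varepsilon)$. By (S.1), $f$ is at distance at least $c\varepsilon$ from $T_{\lfloor k/2\rfloor}$. Lemma 5(a) and (S.9) then give
$$c\ell\le\sigma^2k^2\le C\ell.\tag{S.14}$$

Let $\zeta(u)=P_n(u/f)-\int u$. Expanding $1/f$ around $1/g$ gives
$$\zeta(e_j)=\nu(e_j)-\langle e_j,f-g\rangle-(P_n-P)\frac{e_j(f-g)}{g^2}+P_n\frac{e_j(f-g)^2}{g^2f}.$$
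The last term is $O(\varepsilon^2)$ by (S.6). In the preceding term, replacing $f-g$ by $S_n(f-g)$ costs $O(n^{-1/2-c})$, by Lemma 1. Moreover,
$$\sum_l|c_l(f-g)|\le C\ell\sqrt k\,\varepsilon+Ck^{1/2-\beta}+n^{-3}\le n^{-c}.$$
By (S.2), therefore,
$$\zeta(e_j)=\nu(e_j)-\langle e_j,f-g\rangle+O(n^{-1/2-c}),\qquad|j|\le N.\tag{S.15}$$
Bessel's inequality gives $\sum_{|j|\le k\ell^2}|\zeta(e_j)|^2\preceq\varepsilon^2$. Hence
$$|\zeta(u)|\preceq\varepsilon\|u\|_2+n^{-3}\qquad\text{for }k\ell^2\text{-limited }u.\tag{S.16}$$

The likelihood equations for the mixing weights say that $\zeta\{\phi_\sigma(\cdot-\mu)\}=0$ at each atom $\mu$ of $G$. So $\zeta\{\phi_\sigma*(\psi G)\}=0$ for every function $\psi$.

Take $|j|\le m$, $v=S_{\lfloor k/\ell\rfloor}(1/g)$ and $\psi=e_jv$. With $H=G-g$,
$$\phi_\sigma*(\psi G)=e^{-\sigma^2j^2/2}e_j+u,\qquad u=\phi_\sigma*\{e_j(vg-1)\}+\phi_\sigma*(\psi H).$$
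We have $\|vg-1\|_2\preceq k^{-\beta'}$ and $\|\phi_\sigma*H\|_2\preceq\varepsilon+k^{-\beta'}$. The Fourier coefficients of $\psi$ have absolute sum at most $C$, and its frequencies satisfy $|s|\le C_ak\ell^{-1/4}$. For such $s$,
$$\|\phi_\sigma*(e_sH)\|_2^2=\sum_le^{-\sigma^2(l+s)^2}|c_l(H)|^2\le e^{C_a\ell^{7/8}}\|\phi_\sigma*H\|_2^2+n^{-6}.$$
To obtain this, split the sum at $|l|=k\ell^{1/8}$ and use (S.14) and $|c_l(H)|\le2$.

Thus $\|u\|_2\le n^{o(1)}(\varepsilon+k^{-\beta'})$, and $u$ is $k\ell^2$-limited. Also $e^{\sigma^2j^2/2}=n^{o(1)}$. By (S.16),
$$|\zeta(e_j)|\le n^{o(1)}(\varepsilon^2+\varepsilon k^{-\beta'})\le n^{-1/2-c},$$
where we used $\gamma<1/2<\beta'$.

Finally, let $p=Y_m-\Pi_mf$. By (S.15), $|\langle e_j,p\rangle|\le Cn^{-1/2-c}$ for $|j|\le m$. So
$$\|p\|^2=\sum_{|j|\le m}c_j(p)\langle e_j,p\rangle\le C\|p\|\sqrt m\,n^{-1/2-c},$$
which proves the lemma. ∎

**Lemma 9.** *Fix $0<a<1$, and let $m_1=\lceil aK\rceil$ and $m_2=\lceil K/a\rceil$. Suppose that $\max_{k>aK/2}s_k=o(\rho)$, where $g\in\mathcal H$ may depend on $n$. Then, uniformly in $w\in\mathcal W$,*
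$$2\,\mathrm{KL}(w)\ge\sum_{m_1<j\le m_2}\{(1-\lambda_j)^2\theta_j^2+2\lambda_j^2/n\}-o(\rho),\qquad\lambda_j=\sum_{k\ge j}w_k .$$

*Proof.* The sum is $O(\rho)$, so we may assume $\mathrm{KL}(w)\le N/n$. Let $\Pi=\Pi_{m_2}-\Pi_{m_1}$. Lemma 4 gives $2\,\mathrm{KL}(w)\ge\{1-o(1)\}\|\Pi(f_w-g)\|^2$.

We have $\|\Pi(\hat f_k-Y_k)\|^2=o(\rho)$ uniformly in $k\le M$. This follows from Lemma 6 for $k\le m_1/2$, from (3.1) for $m_1/2<k<K\ell^{1/4}$, and from Lemma 8 for larger $k$.

Clipping $k$ to $[m_1,m_2]$ does not change $\Pi Y_k$. For $m_1\le k\le l\le m_2$, (S.1) gives
$$\langle\Pi(Y_k-g),\Pi(Y_l-g)\rangle=2(k-m_1)/n+b(l)-b(m_2)+o(\rho).$$
Summing against the weights gives the result. ∎

The factors multiplying $\theta_j^2$ in Lemmas 7 and 9 are monotone and bounded by one. By summation by parts, we may replace $\theta_j^2$ by any sequence whose tail sums differ from $b(j)$ by $o(\rho)$, uniformly over the range concerned.

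### S5. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Condition (C.2) gives $\sup_{k\ge k_0}k^{2\beta}s_k\to0$. So $\Gamma_a(w)=o(\rho)$ uniformly in $w$, and both Lemmas 7 and 9 apply.

Replace $\theta_j^2$ by $2\beta Bj^{-\alpha}=(2/n)(j/k_n)^{-\alpha}$. The two bounds on the loss become Riemann sums for
$$\frac{k_n}{n}\int\{(1-\lambda)^2t^{-\alpha}+\lambda^2\}\,dt .$$
The integrand is minimized at $\lambda^*(t)=1/(1+t^\alpha)$, with minimum value $1/(1+t^\alpha)$. The integral of this minimum over $(0,\infty)$ is $(\pi/\alpha)/\sin(\pi/\alpha)$.

Letting $a\to0$ in Lemma 9 gives the lower bound in (3.6). For the upper bound, apply Lemma 7 to the tapers $\min[1,\{(1+2\eta)\lambda^*-\eta\}_+]$, rescaled from $k_n$ to $K$, and let $\eta\to0$.

At a vertex of $\mathcal W$, each $\lambda_j$ is zero or one. Lemma 9 then gives the lower constant $\int_0^\infty\min(1,t^{-\alpha})\,dt=\alpha/(2\beta)$ for every single fit. Since $1/(1+t^\alpha)<\min(1,t^{-\alpha})$, the inequality in (3.7) is strict.

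Uniformly over $k_0\le k\le M$, Theorem 1 and Lemma 4 give
$$2\,\mathrm{KL}(g,\hat f_k)\sim L(\hat f_k)+4k/n\sim Bk^{-2\beta}+2k/n,$$
$$L(\hat f_k)+2k\log n/n\sim Bk^{-2\beta}+2k\log n/n .$$
For $k<k_0$, nesting gives $L(\hat f_k)\ge L(\hat f_{k_0})\sim B\ell^{6\beta}\rho$, which exceeds the minimum of either criterion. Hence $\hat k_A\sim k_n$ and $\hat k_B\sim k_n(\log n)^{-1/\alpha}$. Substitution proves (3.4) and (3.5). ∎

*Proof of Theorem 4.* We begin with the upper bound. By Cauchy–Schwarz, the cap and (S.10),
$$\Gamma_a(\hat w)^2\le\frac{\Lambda_n}{n}\sum_{k>aK/2}s_k\le C_a\Lambda_n\delta\rho^2=o(\rho^2).$$
Apply Lemma 7 with $\lambda(j/K)=\min[1,\{1+\eta-(j/J)^\beta\}_+]$. Since $1-\lambda(j/K)\le(j/J)^\beta$, uniformly on $\mathcal S$,
$$R_\lambda\le QJ^{-2\beta}+\frac{2J}n\Big\{\int_0^1(1-t^\beta)^2dt+O(\eta)+o(1)\Big\}=\frac{2J}n\Big\{\frac\beta{\beta+1}+O(\eta)+o(1)\Big\}.$$
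Now use Lemma 3 and let $\eta\to0$.

For the minimax lower bound we use Pinsker's prior, and check that it respects (C.1). Fix a small $\eta>0$. Put $v_j=(1-\eta)\{(J/j)^\beta-1\}/n$ for $\eta J\le j\le(1-\eta)J$, and $v_j=0$ otherwise. Let $U$ have a smooth, symmetric, compactly supported density, with variance one and Fisher information at most $1+\eta$. Draw
$$g=1+\sqrt2\sum_j(z_j\cos jx+z_j'\sin jx),$$
with all coefficients independent and $z_j,z_j'$ distributed as $\sqrt{v_j}\,U$.

Every draw satisfies $\|g-1\|_\infty\le C_\eta J/\sqrt n\to0$. Hence $b(m)=\{1+o(1)\}\sum_{j>m}(z_j^2+z_j'^2)$ uniformly in $m$. Also $\sum_j2j^{2\beta}v_j\le\{1-\eta+o(1)\}Q$. By summation by parts and Hoeffding's inequality, the following hold with prior probability $1-O(n^{-2})$:
$$\sum_jj^{2\beta}\theta_j^2\le Q,\qquad\|g-1\|_\infty\le C_{\eta,Q}J^{-\beta}\sqrt\ell,\qquad\max_m\Big|b(m)-2\sum_{j>m}v_j\Big|=o(\rho).\tag{S.17}$$
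The middle bound is at most $Am^{-\beta}\log(em)$ for all $m\le J$, and $g\in T_m$ for $m>J$. The first bound gives $b(m)\le Am^{-2\beta}$. So (S.17) implies $g\in\mathcal S$.

Condition the prior on (S.17). The minimax risk is at least the resulting Bayes risk, which the posterior mean $\bar f$ attains. Since $\|\bar f-1\|_\infty=o(1)$, removing the conditioning changes the average risk of $\bar f$ by $O(n^{-2})$. For the same reason, $\mathrm{KL}(g,\bar f)=\{1/2+o(1)\}\|g-\bar f\|_2^2$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error of a coefficient below by the reciprocal of the sum of its expected sample information and its prior information. These are $n\{1+o(1)\}$ and at most $(1+\eta)/v_j$. The minimax risk is therefore at least
$$\{1+o(1)\}\sum_j\frac{v_j}{nv_j+1+\eta}-O(n^{-2}).$$
Divide by $J/n$, and let $n\to\infty$ and then $\eta\to0$. The limit is $\int_0^1(1-t^\beta)\,dt=\beta/(\beta+1)$.

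Finally, take any sequence of draws satisfying (S.17). Then $\max_ks_k=o(\rho)$. Lemma 9, applied at the vertices with $a$ sufficiently small, gives
$$\min_{k\le M}\mathrm{KL}(g,\hat f_k)\ge\sum_j\min(v_j,1/n)-o(\rho)\qquad\text{on }\Omega_n .$$
Taking expectations and letting $n\to\infty$ and then $\eta\to0$ gives the stated integral. It exceeds $\beta/(\beta+1)$ because $\min(1,t^{-\beta}-1)>1-t^\beta$ on $(0,1)$. ∎

## References

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 51:62–95.

Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. *Journal of the Royal Statistical Society, Series B*, 79:323–380.

Efroimovich, S. Y. and Pinsker, M. S. (1982). Estimation of square-integrable probability density of a random variable. *Problems of Information Transmission*, 18:175–189.

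Genovese, C. R. and Wasserman, L. (2000). Rates of convergence for the Gaussian mixture sieve. *Annals of Statistics*, 28:1105–1127.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Annals of Statistics*, 29:1233–1263.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Han, Y., Shen, Y., and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Hansen, B. E.ordinary (2007). Least squares model averaging. *Econometrica*, 75:1175–1189.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, 2:807–810.

Jones, W. B., Njåstad, O., and Thron, W. J. (1989). Moment theory, orthogonal polynomials, quadrature, and continued fractions associated with the unit circle. *Bulletin of the London Mathematical Society*, 21:113–152.

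Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā A*, 62:49–66.

Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33:1060–1077.

Kruijer, W., Rousseau, J., and van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electronic Journal of Statistics*, 4:1225–1257.

Lin, P., Liao, J., Lu, Z., You, K., and Zou, G. (preprint). Optimal averaging estimation for density functions. *Statistica Sinica*, doi:10.5705/ss.202022.0410.

Ma, Y., Wu, Y., and Yang, P. (2024). On the best approximation by finite Gaussian mixtures. arXiv:2404.08913.

Maugis-Rabusseau, C. and Michel, B. (2013). Adaptive density estimation for clustering with Gaussian mixtures. *ESAIM: Probability and Statistics*, 17:698–724.

Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. *Journal of Econometrics*, 229:246–262.

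Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, 16:120–133.

Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Rigollet, P. and Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Mathematical Methods of Statistics*, 16:260–280.

Saumard, A. and Navarro, F. (2021). Finite sample improvement of Akaike's information criterion. *IEEE Transactions on Information Theory*, 67:6328–6343.

Shibata, R. (1981). An optimal selection of regression variables. *Biometrika*, 68:45–54.

Zygmund, A. (2002). *Trigonometric Series*, third edition. Cambridge University Press, Cambridge.
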